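# Fair and Efficient Voting on Matchings Is Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In voting on matchings, each of $n$ voters proposes a matching in a graph and values an outcome by its overlap with her proposal. A Pareto optimal matching is easy to find, and so is a matching that gives every voter about half of her proportional share. A matching with both properties always exists. We prove that, unless P = NP, no polynomial-time rule combines (strong) Pareto optimality with even a vanishing form of proportionality. It is NP-hard to find a Pareto optimal matching that gives every voter one edge, even when a matching that gives every voter $n^{2-\varepsilon}$ edges is supplied. We also classify all anonymous, monotone, replication-invariant welfare orderings that satisfy the weak Pigou–Dalton principle: those that depend only on total utility are tractable, and all others are NP-hard. These hardness results use proposals that need not be maximal matchings. Finally, maximizing egalitarian welfare is W[1]-hard in $n$ and, for each fixed $n\ge3$, equivalent to Exact Matching.

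## 1 Introduction

Mira places trainees in the wards of a hospital. Every senior physician hands her a long list of trainee–ward pairs, and the lists conflict. Mira has two modest aims. Her plan should not be wasteful: no other plan should adopt more suggestions of one physician and at least as many of everyone else. It should also not ignore anybody completely.

Either aim is easy to meet. She can maximize the total number of adopted suggestions, or she can let the physicians pick pairs in turn. The aims are also compatible, since removing waste from the second plan hurts nobody. Mira does not insist on any particular voting rule. Is there a fast procedure that meets both aims?

Her task is an instance of *voting on matchings*, introduced by Boehmer and Dierking (2026). They show that utilitarian welfare can be maximized in polynomial time, while several other classical solution concepts are intractable. They ask for concepts that are both tractable and meaningful, and for the complexity with few voters. Hardness of individual concepts leaves room for a better-designed one. We therefore prove results that apply to all rules with given properties.

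### 1.1 Our Contributions

Table 1 gives an overview. Results marked (★) are proved in the appendix.

Section 3 contains our main result: unless P = NP, Mira's procedure does not exist. Every polynomial-time Pareto optimal rule sometimes leaves a voter with nothing, although all voters could receive $n^{2-\varepsilon}$ edges. The failure also affects large groups. On some instances all voters could receive $\ell$ edges, at least a quarter of their proposals, yet a constant fraction receive at most $\ell^{1/2+\varepsilon}$. If voters may approve arbitrary edge sets, a constant fraction receive nothing. We do not assume that the rule is anonymous or optimizes any objective.

Section 4 considers rules that optimize a welfare ordering. Under four standard axioms, and unless P = NP, such a rule is tractable exactly when the ordering ignores how utility is distributed. The ordering need not be separable, continuous, or represented by a function.

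Section 5 treats few voters. Egalitarian welfare is W[1]-hard in the number of voters. For each fixed number of at least three voters, it is in P if and only if Exact Matching is. We do not resolve the latter problem.

| Task | Complexity |
|---|---|
| Pareto optimal | P [Boehmer and Dierking] |
| $\lfloor \lvert M^*(v)\rvert/(2n)\rfloor$ edges for each voter $v$ | P [Prop. 3.1] |
| Weakly Pareto optimal, one edge each † | P [Prop. 3.1] |
| Pareto optimal, one edge each † | NP-hard [Thm. 3.2] |
| Pareto optimal, $\lvert M^*(v)\rvert/n^C-n^C$ edges each | NP-hard [Cor. 3.4] |
| Standard welfare ordering, sum-based | P [Thm. 4.1] |
| Any other standard welfare ordering | NP-hard [Thm. 4.1] |
| Egalitarian Welfare, parameter $n$ | W[1]-hard [Thm. 5.1] |
| Egalitarian Welfare, fixed $n\ge3$ | equivalent to Exact Matching [Thm. 5.2] |

*Table 1: Overview. $M^*(v)$ is the proposal of $v$, and $C\ge1$ is any constant. † Proposals are pairwise disjoint and have at least $2n$ edges.*

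### 1.2 Related Work

For private goods with additive utilities, Pareto optimality and proportionality up to one item can be achieved together in polynomial time (Barman and Krishnamurthy, 2019; Aziz, Moulin and Sandomirskiy, 2020). Conitzer, Freeman and Shah (2017) raised the corresponding question for public decisions. Under matching constraints, Fain, Munagala and Shah (2018) compute approximate core outcomes, which are approximately proportional and approximately efficient. Our results show that efficiency cannot be made exact there.

Fair representation by matchings is studied by Aharoni et al. (2017), Arman, Rödl and Sales (2021), and Hogan, Scott and Tsarev (2026). Rounding algorithms achieve small multiplicative error (Chekuri, Vondrák and Zenklusen, 2011) or, for colored bipartite graphs, logarithmic error (arXiv:2612.47190). These guarantees do not include Pareto optimality.

Verifying Pareto optimality is hard (Aziz and Monnot, 2020; Boehmer and Dierking, 2026). This does not imply our results, because a rule may choose which part of the Pareto frontier to aim for. Hardness of construction is usually derived from the hardness of finding an outcome that is ideal for everyone (Aziz, Brandt and Harrenstein, 2013). With additive utilities, a maximum-weight matching finds such an outcome whenever one exists. We adapt the idea to groups of voters whose ideal is determined by the fairness requirement.

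Hardness is known for particular families of welfare functions, such as ordered weighted averages in assignment problems (Lesca, Minoux and Perny, 2019). Theorem 4.1 assumes no functional form. The upper bound in Theorem 5.2 uses the standard encoding of several objectives in one exact weight (Papadimitriou and Yannakakis, 2000).

## 2 Preliminaries

An election consists of a simple graph $G=(W,E)$ and a set $V$ of $n$ voters. The candidates are the matchings of $G$. Voter $v$ has a preferred matching $M^*(v)$, which need not be maximal. Every edge is preferred by some voter. We call a search problem NP-hard if a polynomial-time algorithm for it implies P = NP.

### 2.1 Utility Functions

Unless stated otherwise, $u_v(M)=|M\cap M^*(v)|$. *Affine utilities* have the form $\alpha_vu_v(M)+\beta_v$ with rational $\alpha_v>0$ and $\beta_v$. They induce the same preferences. Under *edge approvals*, $M^*(v)$ may be any set of edges. This is the binary case of the model of Fain et al.

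### 2.2 Solution Concepts

A matching is *Pareto optimal* if no matching is better for one voter and at least as good for all. It is *weakly Pareto optimal* if no matching is better for all voters. The *proportional share* of $v$ is $|M^*(v)|/n$. Egalitarian Welfare asks whether some matching gives every voter at least a given affine utility.

**Definition 2.1.** A *welfare ordering* consists of a total preorder $\succeq$ on $\mathbb N_0^n$ for each $n$. It is *standard* if it satisfies:

- *Anonymity:* permuting the entries gives an equivalent vector.
- *Monotonicity:* raising an entry gives a vector that is at least as good.
- *Replication invariance:* two vectors compare as their $t$-fold repetitions do, for every $t$.
- *Weak Pigou–Dalton principle:* a *transfer*, which moves one unit from an entry to an entry smaller by at least two, gives a vector that is at least as good.

It is *sum-based* if all vectors of the same length and sum are equivalent.

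The utilitarian, egalitarian, leximin, Nash and Gini orderings are standard. So is ranking by $\sum_v f(u_v)$ for any nondecreasing concave $f$.

## 3 Pareto Optimality

We first record which requirements are tractable. We then show that Pareto optimality and minimal fairness together are not.

### 3.1 Tractable Combinations

**Proposition 3.1.**

(a) A matching with $u_v\ge\lfloor |M^*(v)|/(2n)\rfloor$ for all $v$ can be found in polynomial time. Some Pareto optimal matching meets the same bounds.

(b) If the preferred matchings are pairwise disjoint and have at least $2n$ edges, a weakly Pareto optimal matching with $u_v\ge1$ for all $v$ can be found in polynomial time.

*Proof.* (a) The voters take turns adding a preferred edge that is disjoint from all chosen edges. Before the $i$-th turn of $v$, fewer than $in$ edges have been chosen, and each blocks at most two edges of $M^*(v)$. Hence she succeeds if $2in\le|M^*(v)|$. Pareto improvements preserve the bounds.

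(b) Take a maximum matching $M_0$. Starting from one of its edges, greedily build a matching $R$ with one edge per voter. Add all edges of $M_0$ that do not touch $R$, and call the result $M$. At most $2n-1$ edges of $M_0$ touch $R$, so $|M|\ge|M_0|-n+1$. Total utility equals size. A matching that is better for everyone would therefore be larger than $M_0$. ∎

### 3.2 Impossibility

The usual way to obtain Pareto optimality is to maximize a positively weighted sum of utilities. This can be unfair for every choice of weights. If two voters prefer the two perfect matchings of an even cycle, any compromise loses an edge, so every such maximizer ignores one of them. The next theorem rules out all other polynomial-time methods too.

**Theorem 3.2 (★).** Fix $\varepsilon\in(0,1)$. It is NP-hard to find a Pareto optimal matching that gives every voter at least one edge. This holds even if $G$ is bipartite, the preferred matchings are pairwise disjoint, and the input includes a matching that gives every voter at least $n^{2-\varepsilon}$ edges.

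*Proof sketch.* Each variable of a formula becomes a long cycle contested by two voters. Serving both leaves at least two nodes of the cycle free. If exactly two are free, they are not adjacent, and this makes them encode a truth value. Clauses are connected to free nodes through a network whose edges belong to further voters, the *clerks*.

The rule controls how utility is divided, and we must handle every division. The cycles allow either truth value at every split, and the clerks can compensate one another through a common stock of stars. If the formula is satisfiable, every fair matching that does not reveal a satisfying assignment can then be improved. ∎

The same construction shows that the rule cannot confine the damage to a few voters.

**Theorem 3.3 (★).** There is a constant $\delta>0$ such that the following holds for every fixed $\varepsilon\in(0,1)$. Consider bipartite elections, supplied with an integer $\ell\ge n^{1/\varepsilon}$ and a matching that gives every voter at least $\ell$ edges, in which no voter can receive more than $4\ell$ edges.

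(a) It is NP-hard to find a Pareto optimal matching in which fewer than $\delta n$ voters have utility at most $\ell^{1/2+\varepsilon}$, even if $G$ has maximum degree three.

(b) Under edge approvals, it is NP-hard to find a Pareto optimal matching in which fewer than $\delta n$ voters have utility zero.

**Corollary 3.4.** For every constant $C\ge1$, it is NP-hard to find a Pareto optimal matching with $u_v\ge |M^*(v)|/n^C-n^C$ for all $v$.

*Proof.* Apply Theorem 3.3(a) with $\varepsilon=1/(4C+4)\le1/8$. Then $n^C\le\ell^{1/4}$ and $\ell\ge n^8\ge256$. Every voter would receive at least $\ell^{3/4}-\ell^{1/4}>\ell^{5/8}\ge\ell^{1/2+\varepsilon}$ edges. ∎

Each reduction extracts a checkable assignment from the returned matching. A randomized polynomial-time rule that succeeds with inverse-polynomial probability would therefore imply NP = RP.

## 4 Social Welfare

A welfare ordering may express a mild concern for equality without guaranteeing anybody a share. For standard orderings, any such concern causes hardness.

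**Theorem 4.1 (★).** Let $\succeq$ be a standard welfare ordering. If it is sum-based, a matching with a $\succeq$-best utility vector can be found in polynomial time. Otherwise this problem is NP-hard, even on disjoint unions of stars with at most three edges each.

*Proof sketch.* Take a distribution of utilities and move a fixed fraction of the voters at one level up or down by one unit, in equal numbers. If the ordering ever objects to this step, it can be used to approximate 3-coloring. If it never objects, repeating the step reaches arbitrarily unequal distributions without loss. The Pigou–Dalton principle then makes all distributions with the same mean equivalent. ∎

## 5 Few Voters

Under affine utilities, Egalitarian Welfare amounts to specifying a *demand* $d_v$ for each voter and asking for a matching with $u_v\ge d_v$ for all $v$. Exact Matching asks whether a graph with red and blue edges has a perfect matching with exactly $k$ red edges. It is in RP (Mulmuley, Vazirani and Vazirani, 1987). We know of no deterministic polynomial-time algorithm for general graphs.

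**Theorem 5.1 (★).** Egalitarian Welfare under affine utilities is W[1]-hard parameterized by $n$, even on bipartite graphs with pairwise disjoint preferred matchings.

**Theorem 5.2 (★).** Egalitarian Welfare under affine utilities is in P for $n\le2$. For every fixed $n\ge3$, it is in RP and is equivalent to Exact Matching under polynomial-time Turing reductions.

## 6 Conclusion

Unless P = NP, a tractable rule for voting on matchings must give up Pareto optimality or every guarantee of the kind in Corollary 3.4. Proposition 3.1(b) and the approximate core indicate that relaxing efficiency is the more promising choice.

Our constructions leave three questions open. Do the results persist when all preferred matchings are maximal? Does Theorem 3.2 extend beyond the exponent two? Can weak Pareto optimality be combined with a share guarantee in polynomial time when preferred matchings overlap?

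## A Full Proofs

### A.1 Pareto Optimality

Call a CNF formula with $m\ge15$ variables *normal* if it has at most $4m/3$ clauses, each labeled *odd* or *even*, and every variable $x$ occurs exactly three times:

- positively in an odd clause $o(x)$,
- positively in an even clause $p(x)$,
- negatively in an even clause $q(x)$.

**Lemma A.1.** For some rational $\eta\in(0,1)$, it is NP-hard to find an assignment that violates at most $\eta m$ clauses of a satisfiable normal formula.

*Proof.* Consider formulas with three distinct variables per clause and five occurrences per variable. For some $\gamma>0$, it is NP-hard to distinguish satisfiable ones from those in which every assignment violates at least a $\gamma$ fraction of the clauses (Feige, 1998).

Following Tovey (1984), replace the occurrences of each variable $y$ by copies $y_1,\dots,y_5$, and add the clauses $y_i\vee\neg y_{i+1}$ cyclically. Label the $m/3$ original clauses odd and the $m$ new clauses even. Replace a copy by its negation throughout if it occurs negatively in its odd clause. The result is normal, and satisfiability is preserved.

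If an assignment violates $t$ clauses, giving each $y$ the value of its first copy (undoing any negation) violates at most $5t$ original clauses. Any $\eta<\gamma/15$ works. ∎

**Construction.** Fix a normal formula and integers $K\ge1$ and $g,r\ge0$. Put
$$L=(g+1)K+2,\qquad \ell=\lfloor (L-1)/2\rfloor,\qquad J=\{1+i(g+1):0\le i<K\}.$$

*Variable gadgets.* For each variable $x$, take a cycle $C_x$ on the nodes $0,\dots,2L-1$, with indices modulo $2L$. Voter $a_x$ prefers the edges $\{2i,2i+1\}$, and voter $b_x$ prefers the edges $\{2i+1,2i+2\}$. Add $g$ separate two-edge paths, called *coins*, each with one edge for $a_x$ and one for $b_x$.

A *hole* of a matching $M$ is a node of $C_x$ not covered by $M\cap C_x$. For $1\le j\le L-2$, the cycle has

- a matching $T_j$ with holes $1$ and $2j+2$, and
- a matching $F_j$ with holes $0$ and $2(L-1-j)+1$.

Both give $j$ edges to $a_x$ and $L-1-j$ edges to $b_x$.

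Some nodes of $C_x$ are *ports*. Node $1$ is a port of clause $o(x)$, node $0$ is a port of $q(x)$, and the $K$ nodes $2j+2$ with $j\in J$ are ports of $p(x)$.

*Network.* Add $r$ odd and $r$ even nodes called *jokers*. The *direct network* is the digraph with an arc from each clause to each of its ports and to each joker of its class. A *network* is an acyclic digraph with the same sources and sinks, possibly with inner nodes, such that:

1. Each clause reaches exactly the sinks that it reaches in the direct network.
2. No node is reachable from both an odd and an even clause.
3. Every choice of distinct reachable sinks, one per clause, is realized by node-disjoint paths.

We add a network to $G$ as follows. A clause $c$ becomes a node $c^+$. A sink $s$ becomes a node $s^-$, which for a port is the cycle node itself. An inner node $z$ becomes two nodes $z^-,z^+$ joined by an *idle* edge. An arc $(y,z)$ becomes the edge $\{y^+,z^-\}$.

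Let $S$ be the number of plus nodes. Every network edge contains exactly one plus node, so a matching has at most $S$ network edges. A *routing* consists of node-disjoint paths from all clauses to sinks, together with the idle edges of the unused inner nodes. It is a matching with $S$ edges.

Conversely, suppose a matching has $S$ network edges. Then it covers all plus nodes. If an arc enters $z^-$, the idle edge of $z$ is blocked, so an arc leaves $z^+$. By acyclicity, the matching contains node-disjoint paths from all clauses to sinks.

*Clerks.* Partition the network edges among further voters, the *clerks*. The *load* of a clerk is the largest number of her edges in a routing. Add $B$ separate stars, each with one edge for every clerk, where $B$ is $\ell$ times the number of clerks.

The graph is bipartite. In the part of the network belonging to even clauses, place minus nodes with the even cycle nodes and plus nodes with the odd ones. In the other part, do the opposite. Using $T_\ell$ on every cycle and sharing the stars equally gives every voter at least $\ell$ edges. This is the matching supplied with the input.

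A variable $x$ is *served* by a matching if $a_x$ and $b_x$ both have utility at least $g+1$.

**Lemma A.2.** Suppose the formula is satisfiable. Let $M$ be a Pareto optimal matching that serves all but at most $r$ variables and gives each clerk at least her load. Set $x$ to false if and only if node $0$ of $C_x$ is a hole of $M$. This assignment violates at most $5r$ clauses.

*Proof.* Fix a satisfying assignment $\sigma$. We build a matching $M'$ that is at least as good as $M$ for every voter.

*Step 1: variable gadgets.* If $x$ is not served, keep the edges of $M$ on its cycle and coins.

If $x$ is served, both its voters hold a cycle edge, as there are only $g$ coins. Hence $M\cap C_x$ is not a perfect matching of $C_x$, and $|M\cap C_x|\le L-1$. Writing $a$ and $b$ for the two utilities in $M$, we obtain
$$a+b\le L-1+g\qquad\text{and}\qquad 1\le a\le L-2.$$
The intervals $[j,j+g]$ with $j\in J$ cover the integers from $1$ to $L-2$. Choose $j\in J$ with $0\le a-j\le g$.

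Use $T_j$ if $\sigma(x)$ is true and $F_j$ otherwise. Give $a-j$ coins to $a_x$ and the others to $b_x$. Now $a_x$ has utility $a$, and $b_x$ has utility $L-1+g-a\ge b$. The last inequality is strict if $|M\cap C_x|\le L-2$.

*Step 2: network.* Each clause picks a literal that is true under $\sigma$. If its variable is served, Step 1 left a hole at a port of this clause on that variable's cycle. Assign this port to the clause.

Otherwise, assign a joker. An unserved variable is picked by at most one odd and at most one even clause, so there are enough jokers. Add a routing that realizes these choices. It touches the cycles only in holes.

*Step 3: stars.* Let $s_i$ be the number of edges of clerk $i$ in this routing. Then $s_i\le u_i(M)$ by assumption, and $\sum_i s_i=S$. Let $S_M\le S$ be the number of network edges in $M$. Give $u_i(M)-s_i$ stars to clerk $i$. This is possible because
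$$\sum_i\bigl(u_i(M)-s_i\bigr)\le B+S_M-S\le B.$$
If $S_M<S$, a star is left over, and we give it to any clerk.

*Step 4: reading the assignment.* Nobody is worse off in $M'$. Since $M$ is Pareto optimal, nobody is better off. Therefore $S_M=S$, and $|M\cap C_x|=L-1$ for every served $x$.

The cycle of a served $x$ thus has exactly one even and one odd hole in $M$. These are not $0$ and $1$, since the remaining path would then be matched entirely by edges of $a_x$.

As $S_M=S$, the matching $M$ connects all clauses to distinct sinks. At most $2r$ clauses are connected to jokers, and at most $3r$ to ports of unserved variables. Every other clause is connected to one of its ports on the cycle of a served $x$, and this port is a hole.

- If the port is $0$, then $x$ is false and the clause is $q(x)$.
- If it is $1$, then $0$ is not a hole. So $x$ is true and the clause is $o(x)$.
- If it is $2j+2$, it is the only even hole. So $x$ is true and the clause is $p(x)$.

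In each case the clause is satisfied. ∎

**Proof of Theorem 3.2.** Let $t=\lceil5/\varepsilon\rceil$ and $h=m^t$. Take $g=r=0$ and $K=h^2$.

Index the ports of $p(x)$ on $C_x$ by pairs $(i,i')\in[h]^2$. In the direct network, replace the arcs into these ports by inner nodes $z_{x,1},\dots,z_{x,h}$. Add arcs from $p(x)$ to each $z_{x,i}$, and from $z_{x,i}$ to each port $(i,i')$. This is a network.

For each $x$ and $i'$, one clerk prefers the $h$ edges from $z_{x,i}^+$ to $(i,i')$, $i\in[h]$. These form a matching. Each of the other $2h+2$ network edges belonging to $x$ has its own clerk. All preferred sets are matchings, and they are pairwise disjoint. A routing uses at most one port of $p(x)$, so every load is at most one.

There are $n=m(3h+4)\le m^{t+2}$ voters. Since $\varepsilon(t+2)\ge5$,
$$\ell\ge h^2/2\ge m^{2t-1}\ge m^{(t+2)(2-\varepsilon)}\ge n^{2-\varepsilon}.$$
A matching that gives everyone an edge serves all variables and covers all loads. If it is Pareto optimal and the formula is satisfiable, Lemma A.2 yields a satisfying assignment. This is NP-hard by Lemma A.1. ∎

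**Proof of Theorem 3.3.** Put $\delta=\eta/25$, $r=\lfloor\eta m/5\rfloor$ and $t=\lceil1/\varepsilon\rceil$. By Lemma A.1, it suffices to verify the hypotheses of Lemma A.2.

(a) Take $K=m^t$ and $g=7mK$. The direct network has at most $m(K+2)+4mr/3\le2mK$ arcs. Subdivide each arc by an inner node. Replace the arcs leaving a clause by a binary out-tree, and the arcs entering a joker by a binary in-tree. The result is a network, because paths from distinct clauses to distinct sinks use distinct trees.

There are at most three inner nodes per original arc, so $S\le6mK+4m/3\le g$. All in- and out-degrees are at most two. Hence the network edges form a bipartite graph of maximum degree three. By Kőnig's edge-coloring theorem they split into three matchings, one for each of three clerks. Every port meets one network edge, so $G$ also has maximum degree three.

Replace each clerk by $m$ identical voters. This does not change the Pareto optimal matchings, and it gives $n=5m$.

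We have $\ell\ge(g+1)K/2\ge K^2$, so $\ell^\varepsilon\ge m^2\ge7m$. Thus $\ell\ge n^{1/\varepsilon}$ and $g\le\ell^{1/2+\varepsilon}$. Also $g\le\ell$, so the preferred matchings have size at most $\max\{L+g,\,3\ell+S\}\le4\ell$.

Suppose fewer than $\delta n=\eta m/5$ voters have utility at most $\ell^{1/2+\varepsilon}$. Then at most $r$ variables are unserved. Each clerk has $m>\delta n$ copies, so her utility exceeds $g\ge S$ and covers her load.

(b) Take $g=0$, $K=2(2m+1)^t$ and the direct network. A single clerk approves all network edges. Then $n=2m+1$, $\ell\ge n^t$ and $S\le4m/3\le\ell$. No voter can receive more than $\max\{L,\,S+\ell\}\le4\ell$ edges.

The stars are now $\ell$ isolated edges. Every Pareto optimal matching contains them all, so it covers the clerk's load. If fewer than $\delta n\le\eta m/5$ voters have utility zero, at most $r$ variables are unserved. ∎

### A.2 Social Welfare

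**Proof of Theorem 4.1.** Suppose $\succeq$ is sum-based. By monotonicity, every matching of maximum total utility is best. Such a matching is a maximum-weight matching, where an edge is weighted by the number of voters who prefer it.

For the converse, anonymity and replication invariance let us view $\succeq$ as a total preorder on finitely supported rational distributions on $\mathbb N_0$. We use a result of Petrank (1994): for some rational $\rho\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring makes at least a $\rho$ fraction of the edges monochromatic.

For a distribution $\mu$ and $j\ge1$, obtain $\mu^j$ by moving mass $\rho\mu(j)/3$ from $j$ to each of $j-1$ and $j+1$.

*Case 1: $\mu\succ\mu^j$ for some $\mu$ and $j$.* We show NP-hardness. Fix a vector with distribution $\mu$ in which exactly $3t$ entries equal $j$, where $t\ge1$. Given a graph $H$ without isolated nodes, create one copy of this population for each edge of $H$.

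A voter with entry $k\ne j$ prefers $k$ isolated edges of her own. For each node and each edge of $H$, create a star with three edges labeled $1,2,3$. Divide the voters with entry $j$ in the copy for $f=\{y,z\}$ into $t$ triples. The $c$-th voter of each triple prefers $j-1$ isolated edges of her own and the edges labeled $c$ in the stars of $y$, $z$ and $f$.

By monotonicity, we may extend a best matching to a maximal one. It contains all isolated edges and colors the nodes of $H$. Up to order, every triple has utilities
$$(j,j,j),\qquad(j+1,j,j-1)\qquad\text{or}\qquad(j+2,j-1,j-1).$$
Each of these arises from the next by a transfer. The first is impossible if $f$ is monochromatic.

Suppose at least a $\rho$ fraction of the edges is monochromatic. After replication, transfers bring exactly a $\rho$ fraction of the triples to the second form and all others to the first. So the outcome is at most as good as $\mu^j$.

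If $H$ is 3-colorable, we can color it properly and select the missing color in the star of each edge. This attains $\mu\succ\mu^j$. A best matching therefore yields a coloring with less than a $\rho$ fraction of monochromatic edges, which is NP-hard to find.

*Case 2: $\mu^j\succeq\mu$ for all $\mu$ and $j$.* We show that $\succeq$ is sum-based. Let $\mu$ and $\nu$ have the same mean $\lambda$. We may assume $\lambda>0$, since otherwise they are equal. Let $D$ be the largest value in the support of $\nu$. Choose an integer $R$ with $D(1+\lambda)/R\le\Pr_\nu[X>0]$.

Start from $\mu$. While the mass on $\{1,\dots,R\}$ exceeds $1/R$, apply the operation at some $j\le R$ of mass greater than $1/R^2$. Each step preserves the mean and raises the second moment by more than $2\rho/(3R^2)$. The support stays below a fixed bound, so the process stops at some $\mu'\succeq\mu$.

By Markov's inequality, $\Pr_{\mu'}[X>0]\le(1+\lambda)/R$. It follows that for all integers $d\ge1$,
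$$\mathbb E_{\mu'}\min\{X,d\}\le\mathbb E_\nu\min\{X,d\}.$$
Indeed, for $d\le D$ the left side is at most $D(1+\lambda)/R\le\Pr_\nu[X>0]$, which is at most the right side. For $d>D$ the right side equals $\lambda$.

Represent $\mu'$ and $\nu$ by vectors of the same length. These inequalities and the equality of means say that the first vector majorizes the second. By Muirhead's lemma, an integer vector can be turned into any integer vector that it majorizes by transfers and a permutation (Marshall, Olkin and Arnold, 2011, Chapter 5). Hence $\nu\succeq\mu'\succeq\mu$. By symmetry, $\mu$ and $\nu$ are equivalent. ∎

### A.3 Few Voters

**Proof of Theorem 5.1.** Packing items of unary sizes $s_j$ into $k$ bins of capacity $b$ is W[1]-hard parameterized by $k$ (Jansen et al., 2013). By adding unit items and then doubling all sizes and $b$, assume that $\sum_js_j=kb$ and $s_j\ge2$.

For item $j$, join two new nodes by $k$ internally disjoint paths with $2s_j-1$ edges each. Voter $i\in[k]$ prefers the odd-numbered edges of the $i$-th path of every item. Voter $0$ prefers all even-numbered edges. The graph is bipartite, and the preferred sets are disjoint matchings.

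Set $d_i=b$ for $i\in[k]$ and $d_0=(k-1)\sum_j(s_j-1)$. The demands sum to $|W|/2$, so a matching that meets them is perfect. For each item, a perfect matching uses the odd edges of one path and the even edges of all others. Choosing path $i$ gives $s_j$ to voter $i$, and voter $0$ always receives $d_0$ in total. The demands can thus be met exactly when the items can be packed. ∎

**Proof of Theorem 5.2.** For $n\le2$, the graph consists of paths and cycles. Dynamic programming computes all attainable utility pairs.

*Reduction to Exact Matching.* Fix $n$ and number the voters from $1$. Give edge $e$ the weight $\sum_{v:\,e\in M^*(v)}|W|^{v-1}$. The weight of a matching then encodes its utility vector in base $|W|$.

Add a copy of $G$ and join each node to its copy, using blue edges of weight zero. Every matching of $G$ extends to a perfect matching of the same weight. Replace each edge of weight $w>0$ by a path with $2w-1$ edges whose odd edges are red and whose even edges are blue.

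Perfect matchings are preserved, and weight becomes the number of red edges. We query each of the at most $|W|^n$ utility vectors that meet the demands, and accept if any query does. This also gives membership in RP.

*Reduction from Exact Matching.* First reduce the maximum degree to three. Replace a node of degree at least four by a path of two blue edges. Attach two of its old edges to one end and the rest to the other, and repeat. This preserves the attainable numbers of red edges. Let the resulting graph have $2N$ nodes and edge set $F$, and assume $0\le k\le N$.

At each node, give the incident edges distinct labels from $\{1,2,3\}$. Consider an edge with labels $a$ and $a'$ at its two ends. Put $\gamma=1$ if it is red and $\gamma=2$ if it is blue. Choose permutations $(a,b,c)$ and $(a',b',c')$ of $(1,2,3)$ with $c,c'\ne\gamma$. Replace the edge by a path of thirteen edges, preferred in order by the voters
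$$a,\ b,\ c,\ a,\ b,\ c,\ \gamma,\ c',\ b',\ a',\ c',\ b',\ a'.$$
Adjacent edges belong to different voters, so all three preferred sets are matchings.

The even edges of this path give two edges to each voter. The odd edges give two to each voter and one more to $\gamma$. Set the demands to
$$\bigl(2|F|+k,\quad 2|F|+N-k,\quad 2|F|\bigr).$$
They sum to half the number of nodes, so they can only be met by a perfect matching, and only with equality. Such a matching corresponds to a perfect matching of the original graph with exactly $k$ red edges. For $n>3$, add voters with demand zero. ∎
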